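# Detecting an Omitted Attribute in Mutual Influence Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask whether the data can reveal that an attribute has been left out of a mutual influence regression (MIR) model. The omitted attribute induces an unobserved sparse similarity matrix, which enters with coefficient $\kappa$ and is redrawn every $m$ periods. For $n$ actors, $T$ periods, Gaussian errors and unknown coefficients on the observed attributes, we show that the detection boundary for $\kappa$ is $\min\{T^{-1/2},(nTm)^{-1/8}\}$. With time fixed effects, it is $\min\{(Tm)^{-1/4},(nTm)^{-1/8}\}$. Below the boundary, the omission cannot be distinguished from a common rescaling of the observed coefficients, and this rescaling can amount to a diverging number of standard errors. We construct tests that attain the boundary and derive limiting power envelopes. In particular, when $n$ and $T$ are comparable, $m=o(T)$ and there are no time effects, a test based on cross-sectional means is asymptotically most powerful. Against the same alternatives, the existing influence matrix test has power equal to its size.

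## 1. Introduction

The responses of firms, funds or regions often depend on one another. Spatial autoregressions (Lee, 2004) take the links between them as given. The mutual influence regression (MIR) model of Fan, Lan, Zou and Tsai (2022) constructs the links instead, by making neighbors of actors that have close values of an attribute. If $Y_t\in\mathbb R^n$ collects the responses at time $t=1,\dots,T$ and $W_k^{(t)}$ is the row-normalized similarity matrix of the $k$-th attribute, the model is
$$Y_t=\big(\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)}\big)Y_t+\epsilon_t.\tag{1.1}$$

Conclusions drawn from (1.1) depend on the list of attributes being complete. Fan et al. (2022) check the list with an influence matrix test, and in their study of mutual funds they accept five attributes on the strength of its large $p$-value. They analyze the test under the null hypothesis and simulate its power against a rank-one perturbation. However, the model itself suggests a different departure: one more attribute, which acts like the others but was never recorded. Its similarity matrix is sparse and unknown, and if it changes with time it cannot be learned by averaging over $t$. This raises two questions. (i) How strong must an omitted attribute be before any test can detect it? (ii) Which test is best?

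Several lines of work are related. The variance of group means was used to measure social interactions by Graham (2008), and it underlies the CD test of Pesaran (2015). Juodis and Reese (2022) showed that time effects upset that test, and Boot and Juodis (2026) test for peer effects under an unknown network by using covariates as instruments. These papers propose tests but do not address the best achievable rate. Lower bounds are available for simpler null hypotheses. For $T$ independent Gaussian vectors with a common covariance $\Sigma$, Cai and Ma (2013) obtained the separation rate $\|\Sigma-I_n\|_F\asymp(n/T)^{1/2}$, which corresponds to an influence coefficient of order $T^{-1/2}$. Arias-Castro et al. (2012) studied a hidden set of correlated coordinates. Closest to our setting is the broken sample problem, in which the hidden network is a matching (Bai and Hsing, 2005; Jiao et al., 2025). There a fixed Gaussian correlation below one cannot be detected consistently, however large $n$ is. In our problem the hidden network is irregular and changes over time, and it interacts with an observed network whose coefficients are unknown. We know of no lower bound for this situation.

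We make two contributions. The first is to determine the detection boundary, at any given value of $\lambda$, for every degree of persistence $m$ of the omitted attribute, and for every ratio of $n$ to $T$. If the attribute were observed, its coefficient would be detectable at order $(nT)^{-1/2}$. When it is omitted, the number of actors helps only through the term $(nTm)^{-1/8}$. The reason is that the average effect of the hidden matrix is absorbed by the MIR parameters through the third order in $\kappa$. Even for a time-invariant attribute, the boundary falls below the Cai–Ma rate once $n\gg T^2$. The absorption also produces a range of $\kappa$ in which the omission cannot be detected and yet invalidates inference on $\lambda$.

The second contribution is to obtain exact limiting power. When the term $T^{-1/2}$ dominates, as it does in the regime $n/T\to c$ of Fan et al. (2022), the best test uses only cross-sectional means. At $\lambda=0$, we find the power envelope for all ratios of $n$ to $T$, with or without time effects, provided that $T/m\to\infty$.

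The article proceeds as follows. Section 2 states the model and the lower bound. Section 3 constructs tests that attain the bound, and Section 4 gives the power envelopes. Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. Omitted Attribute Model and Lower Bound

### 2.1. Model and Notation

We fix $d$, treat the matrices $W_k^{(t)}$ as nonrandom, and consider
$$Y_t=\big(\lambda_1W_1^{(t)}+\cdots+\lambda_dW_d^{(t)}+\kappa H^{(t)}\big)Y_t+g_t\mathbf 1+\epsilon_t,\tag{2.1}$$
where the $\epsilon_t$ are independent $N(0,\sigma^2I_n)$ vectors. The periods are divided into $N=T/m$ known spells of length $m$. The unobserved matrix $H^{(t)}$ is constant within a spell. Its values in different spells are independent copies of a random matrix $H$ and are independent of the errors. Thus $m=1$ describes an attribute that is renewed in every period, and $m=T$ one that never changes. We test $\kappa=0$.

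The leading example is the construction of Fan et al. (2022) with a bounded average number of neighbors. Let $U_1,\dots,U_n$ be iid with a continuous density, fix $c_0>0$, and let $H$ be the row-normalized version of
$$\Big(\exp\{-(U_i-U_j)^2\}\,I(0<|U_i-U_j|<c_0/n)\Big)_{n\times n}.\tag{2.2}$$
An actor with no neighbor puts weight $1/(n-1)$ on each other actor. Our results hold for any $H$ that meets the conditions in Appendix A.

In *Model I* we have $g_t=0$, and we set $J=I_n$ and $\iota=1$. In *Model II* the time effects $g_t$ are unknown, and we set $J=I_n-n^{-1}\mathbf 1\mathbf 1^\top$ and $\iota=0$. Because of the row normalization, $g_t$ shifts $Y_t$ by a multiple of $\mathbf 1$, so inference is based on $JY_1,\dots,JY_T$. Let $\mathbb P_{\theta,\kappa}$ denote their joint law, with the $H^{(t)}$ integrated out. The parameter $\theta=(\lambda^\top,\sigma^2)^\top$ ranges over
$$\Theta=\Big\{\theta:\ \sum_k|\lambda_k|\le1-\varsigma,\ \ \varsigma\le\sigma^2\le1/\varsigma\Big\}$$
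for a small $\varsigma>0$, and the true value $\theta_0$ is a fixed interior point.

All limits are taken as $n\to\infty$. The quantities $T$, $m$ and $\kappa$ may depend on $n$, and $T$ is either bounded or divergent. A test has *asymptotic level* $\alpha$ if its rejection probability under $\mathbb P_{\theta_n,0}$ is at most $\alpha+o(1)$ whenever $\theta_n\to\theta_0$.

Write $\tau(M)=n^{-1}\mathrm{tr}(M)$, $\Delta_t(\lambda)=I_n-\sum_k\lambda_kW_k^{(t)}$ and $R_t=\Delta_t^{-1}(\lambda_0)$. Let $x_t=\tau(R_t)$ and $y_t=\tau(R_tR_t^\top)$, with time averages $\bar x$ and $\bar y$. For the hidden matrix, define
$$a_i=(HH^\top)_{ii},\quad b_i=(H^2)_{ii},\quad a=Ea_1,\quad b=Eb_1,\quad \tilde a=E\tau(H^2H^\top),\quad \tilde b=E\tau(H^3).$$

### 2.2. Lower Bound and Its Consequence for Estimation

Hidden neighbors affect an actor in two ways. They return part of the actor's own response, and they add noise. The average sizes of these effects are
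$$\beta=-\frac{\kappa}{n-1}+\kappa^2b\bar x+\kappa^3\tilde b\bar x^2,\qquad w=\kappa^2a\bar y+2\kappa^3\tilde a\bar x\bar y+\kappa^4w_4,$$
where $w_4$ is a bounded constant specified in Appendix B. The MIR model that imitates both effects has the parameter $\theta_\kappa$ given by
$$\lambda_\kappa=\frac{\lambda_0}{1-\beta},\qquad \sigma_\kappa^2=\frac{(1+w)\sigma_0^2}{(1-\beta)^2}.\tag{2.3}$$
This choice is guided by the subordination of resolvents in free probability (Biane, 1998), although we use no result from that theory. Finally, let
$$\mathcal I(\kappa)=\iota T\kappa^2+Tm\kappa^4+nTm\kappa^8,\qquad
r_n=\begin{cases}\min\{T^{-1/2},(nTm)^{-1/8}\}&\text{in Model I},\\ \min\{(Tm)^{-1/4},(nTm)^{-1/8}\}&\text{in Model II}.\end{cases}$$
Since $m\le T$, the quantity $\mathcal I(\kappa)$ vanishes, stays bounded or diverges exactly when $|\kappa|/r_n$ does.

**Theorem 1.** *Under Conditions (C1)–(C3) in Appendix A, if $\kappa=O(r_n)$, then*
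$$\chi^2(\mathbb P_{\theta_0,\kappa}\,\|\,\mathbb P_{\theta_\kappa,0})=O\{\mathcal I(\kappa)\}.$$
*In particular, if $\kappa=o(r_n)$, every test of asymptotic level $\alpha$ has power at most $\alpha+o(1)$ under $\mathbb P_{\theta_0,\kappa}$.*

The theorem applies even to tests that know the law of $H$. Because the null model in it has coefficient $\lambda_\kappa$ rather than $\lambda_0$, it also has a consequence for estimation.

**Theorem 2.** *Assume Conditions (C1)–(C3) and (C5), and let $\kappa=O(r_n)$. Let $\tilde\lambda$ be any estimator with $\tilde\lambda-\lambda_n=O_p\{(nT)^{-1/2}\}$ under $\mathbb P_{\theta_n,0}$ whenever $\theta_n\to\theta_0$. Then, under $\mathbb P_{\theta_0,\kappa}$,*
$$\tilde\lambda=\lambda_0/(1-\beta)+O_p\{(nT)^{-1/2}\}.$$
*If in addition $\lambda_0\ne0$, $n|\kappa|\to\infty$ and $nT\kappa^4\to\infty$, then $(nT)^{1/2}\|\tilde\lambda-\lambda_0\|\to_p\infty$.*

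The last conditions are compatible with $\kappa=o(r_n)$ in Model I when $T=o(n)$, and in Model II when $T=O(n)$ and $m=o(n)$. In these cases an omission that no test can detect drives the coverage of the usual confidence regions to zero. The bias is a common factor, so the ratios of the nonzero coefficients are still estimated at the usual rate.

## 3. Tests Attaining the Detection Boundary

### 3.1. Three Test Statistics

Let $\hat\theta$ be the Gaussian maximum likelihood estimator over $\Theta$ under $\kappa=0$. Define the residuals
$$e_t=e_t(\theta)=\sigma^{-1}J\Delta_t(\lambda)Y_t+(I_n-J)\xi_t,$$
where the $\xi_t$ are auxiliary independent $N(0,I_n)$ vectors. The second term vanishes in Model I. In Model II it replaces the one direction lost by centering, so that $e_t(\theta)\sim N(0,I_n)$ under $\mathbb P_{\theta,0}$ in both models.

The first statistic is used only in Model I. Let $\bar e_t$ and $\bar Y_t$ be the cross-sectional means and $\gamma=(1-\sum_k\lambda_k)^{-1}$. Define
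$$Z_1(\theta)=v_1^{-1/2}\sum_{t=1}^T\Big(\frac{n\bar e_t\bar Y_t}{\sigma}-\gamma\Big),\qquad v_1=v_1(\lambda)=\sum_{t=1}^T\Big\{\gamma^2+\frac{\|\mathbf 1^\top\Delta_t^{-1}(\lambda)\|^2}{n}\Big\}.\tag{3.1}$$
This is the standardized score for adding the weight matrix $\mathbf 1\mathbf 1^\top/n$ to (1.1).

For a spell $\mathcal T$, let $Q=\sum_{t\in\mathcal T}e_te_t^\top$ and
$$X_2=\mathrm{tr}(Q^2)-2(n+m+1)\,\mathrm{tr}(Q)+nm(n+m+1),$$
$$X_3=\sum_{i=1}^n\big\{Q_{ii}^2-2(m+2)Q_{ii}+m(m+2)\big\}.$$
Their null variances are $v_3=8nm(m+2)$ and $v_2=4n(n-1)m(m+1)+v_3$. We set
$$Z_l(\theta)=(Nv_l)^{-1/2}\sum_{\mathcal T}X_l,\qquad l=2,3.\tag{3.2}$$
Here $X_2$ is a covariance statistic of the type studied by Ledoit and Wolf (2002). The statistic $X_3$ looks for unequal residual variances, in the spirit of Chesher's (1984) test for neglected heterogeneity. It has power because actors with different hidden neighborhoods have variances that differ by order $\kappa^2$.

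Write $\hat Z_l=Z_l(\hat\theta)$. When $T\to\infty$, let $\hat Z_{\max}=\max(|\hat Z_1|,\hat Z_3)$ in Model I and $\hat Z_{\max}=\max(\hat Z_2,\hat Z_3)$ in Model II. When $T$ is bounded, let $\hat Z_{\max}=\hat Z_3$.

**Theorem 3.** *Assume Conditions (C1)–(C5) in Appendix A.*

*(i) Under $\mathbb P_{\theta_n,0}$ with $\theta_n\to\theta_0$, each $Z_l(\theta_n)$ has mean 0 and variance 1. Moreover, $\hat Z_l=Z_l(\theta_n)+o_p(1)$ for $l=3$, and also for $l=1,2$ if $T\to\infty$. If $N\to\infty$, the statistics are asymptotically independent and standard normal.*

*(ii) There is a constant $\kappa_0>0$ such that $\hat Z_{\max}\to_p\infty$ under $\mathbb P_{\theta_0,\kappa}$ whenever $|\kappa|\le\kappa_0$ and $|\kappa|/r_n\to\infty$.*

By Chebyshev's inequality, the test that rejects when $\hat Z_{\max}>(2/\alpha)^{1/2}$ has asymptotic level $\alpha$. Normal critical values can be used when $N\to\infty$. Theorems 1 and 3 together show that $r_n$ is the detection boundary, and that it is attained without knowledge of the law of $H$. For example, the boundary for a single cross-section is $n^{-1/8}$.

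### 3.2. Relation to the Influence Matrix Test

The statistic of Fan et al. (2022) is $T_{ql}=(nT)^{-1}\sum_t\mathrm{tr}(Y_tY_t^\top\hat\Sigma_t^{-1}-I_n)^2$, where $\hat\Sigma_t$ is the fitted covariance matrix in Model I. Its $t$-th summand equals $\|e_t(\hat\theta)\|^4-2\|e_t(\hat\theta)\|^2+n$. The likelihood equation for $\sigma^2$ gives $\sum_t\|e_t(\hat\theta)\|^2=nT$ whenever $\hat\sigma^2$ is interior. Hence
$$T_{ql}-(n+1)=\Big\{\frac{8(n+2)}{nT}\Big\}^{1/2}\hat Z_2,\tag{3.3}$$
where $\hat Z_2$ is computed with spells of length one. By Theorem 3, $(T/8)^{1/2}(T_{ql}-n-1)\to_dN(0,1)$ under the Gaussian null as $T\to\infty$. Thus the order-one fluctuations described in Theorem 4 of Fan et al. (2022) cancel once $\sigma^2$ is estimated. Below, the influence matrix test means the version calibrated by (3.3).

## 4. Power Envelopes

Let $L_n=d\mathbb P_{\theta_0,\kappa}/d\mathbb P_{\theta_\kappa,0}$. Let $\Phi$ and $z_{1-\alpha}$ be the standard normal distribution function and quantile. We begin with arbitrary $\lambda_0$.

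**Theorem 4.** *In Model I, assume Conditions (C1)–(C5), $m=o(T)$ and $nm=o(T^3)$. If $\kappa\,v_1^{1/2}(\lambda_0)\to h>0$, then, under $\mathbb P_{\theta_\kappa,0}$,*
$$\log L_n=h\hat Z_1-h^2/2+o_p(1).$$
*Consequently, no test of asymptotic level $\alpha$ has limiting power above $\Phi(h-z_{1-\alpha})$. The test that rejects when $\hat Z_1>z_{1-\alpha}$ attains this power, while the influence matrix test has limiting power $\alpha$.*

Negative $\kappa$ is handled by changing the sign of $\hat Z_1$. Neither the envelope nor the optimal test depends on $m$ or on the law of $H$, so knowing the kernel, the cutoff and the distribution of the omitted attribute would not help. Moreover, $\hat Z_1$ remains asymptotically standard normal under the null for iid errors with a finite eighth moment; see Appendix C.

When the terms of $\mathcal I(\kappa)$ compete, all three statistics can matter. The next theorem gives their weights at $\lambda_0=0$.

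**Theorem 5.** *In either model, assume Conditions (C1)–(C5), $\lambda_0=0$ and $N\to\infty$. Let $\zeta=\mathrm{var}(a_1+2b_1)$, and suppose that*
$$\iota\kappa\sqrt{2T}\to h_1,\qquad (a+b)\kappa^2\sqrt{T(m+1)}\to h_2,\qquad \zeta\kappa^4\sqrt{nT(m+2)/8}\to h_3,$$
*where $h=(h_1^2+h_2^2+h_3^2)^{1/2}\in(0,\infty)$. Then, under $\mathbb P_{\theta_\kappa,0}$,*
$$\log L_n=h_1\hat Z_1+h_2\hat Z_2+h_3\hat Z_3-h^2/2+o_p(1),$$
*with the first term absent in Model II. The power envelope is $\Phi(h-z_{1-\alpha})$, and it is attained by rejecting when $\sum_lh_l\hat Z_l>hz_{1-\alpha}$.*

Theorem 5 identifies a setting in which the statistic of Fan et al. (2022) is the best one. With time effects and $m=1$, the test based on $\hat Z_2$ alone attains the envelope when $n/T\to0$, because then $h_3=0$. It falls short when $n/T\to c\in(0,\infty)$, where both $h_2$ and $h_3$ are positive.

## 5. Conclusion

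We have determined how strong an omitted attribute must be for a test of the MIR model to detect it, and we have constructed tests that attain this boundary. A weaker omission acts like a rescaling of $\lambda$. Passing an adequacy test therefore supports the relative sizes of the fitted coefficients better than their level.

Three problems remain. The first is the exact envelope for $\lambda_0\ne0$ outside the regime of Theorem 4, where we have obtained only the rate. The second is the boundary under an unknown error distribution, since the calibration of $\hat Z_2$ and $\hat Z_3$ uses normality. The third is to allow the omitted attribute to be correlated with the observed ones, or the observed design to drift over time faster than Condition (C3) permits.

## Appendix

Appendix A gives five conditions and four lemmas. Appendices B–E prove the theorems.

### Appendix A: Technical Conditions and Useful Lemmas

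Let $\|M\|$ and $\|M\|_F$ be the spectral and Frobenius norms, $|M|_1=\sum_{i,j}|M_{ij}|$, and $M^s=M+M^\top$. Let $\|M\|_b$ be the largest absolute row or column sum. This norm is submultiplicative and dominates $\|M\|$, and $|M_1MM_2|_1\le\|M_1\|_b|M|_1\|M_2\|_b$. Positive constants $c$ and $C$ do not depend on $n,T,m,t$ or $\kappa$.

We call $M$ *bounded* if $\|M\|_b\le C$, and *flat* if $\max_{i,j}|M_{ij}|\le C/n$. A flat matrix is bounded, and its trace and Frobenius norm are $O(1)$. The product of a flat matrix and a bounded matrix is flat. Random matrices are *exchangeable* if their joint law is unchanged when the actors are relabeled. Lipschitz constants of functions of $H$ refer to $|\cdot|_1$.

- **(C1)** The matrices $W_k^{(t)}$ and $H$ are nonnegative and bounded, with zero diagonals and unit row sums. The matrices $R_t$ are bounded.
- **(C2)** $H$ is exchangeable. For every real $s$ and every function $f$ that is 1-Lipschitz on the set of possible values of $H$, we have $E\exp[s\{f(H)-Ef(H)\}]\le\exp(Cns^2)$.
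- **(C3)** With $\delta_t=|x_t-\bar x|+|y_t-\bar y|$, we have $\sum_t\delta_t^2\le CT/n$.
- **(C4)** With $\Omega_t(\theta)=\sigma^{-2}\Delta_t^\top(\lambda)J\Delta_t(\lambda)$, we have $\sum_t\|\Omega_t(\theta)-\Omega_t(\theta')\|_F^2\ge cnT\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\Theta$.
- **(C5)** For all $s_1,s_2\ge0$, $\mathrm{var}(s_1a_1+s_2b_1)\ge c(s_1^2+s_2^2)$.

Condition (C1) is the usual boundedness assumption (Lee, 2004; Fan et al., 2022). By a Neumann series, it makes $\Delta_t^{-1}(\lambda)$ bounded for $\lambda$ near $\lambda_0$. It also gives $x_t\ge1/2$. Indeed, the rows of $I_n-\Delta_t(\lambda_0)$ have absolute sums below one. Hence the $i$-th column of $R_t$ has its largest modulus in position $i$, and $|R_{t,ii}-1|\le|R_{t,ii}|$.

Condition (C4) is an identification condition. Put $W_0^{(t)}=I_n$. The condition holds if the Gram matrix of the $(W_k^{(t)\top}JW_l^{(t)})^s$, $0\le k\le l\le d$, under the inner product $(nT)^{-1}\sum_t\mathrm{tr}(\cdot\,\cdot)$ has eigenvalues bounded away from zero. Condition (C5) says that the hidden network is sparse and irregular. Since $a_1,b_1\in[0,1]$, it implies $a,b\ge c$.

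Example (2.2) meets all the requirements on $H$, for the following reasons.

- If actor $j$ has $l$ neighbors on one side, these actors and $j$ are mutually adjacent, so each has at least $l$ neighbors. Every column sum is therefore at most $2\exp(c_0^2/n^2)+1$.
- If moving $U_j$ turns $H$ into $\tilde H$, then row $i\ne j$ changes by at most $2\max(H_{ij},\tilde H_{ij})$ in $\ell_1$ norm. Hence $|H-\tilde H|_1\le C$, and (C2) follows from the bounded differences inequality (McDiarmid, 1989).
- With probabilities bounded away from zero, actor 1 lies in an isolated pair, where $a_1=b_1=1$, or in an isolated triangle, where $a_1$ and $b_1$ equal $1/2+o(1)$. This gives (C5).

Condition (C3) is trivial if $\lambda_0=0$ or if the observed matrices do not change with time. Suppose instead that they are generated as in (2.2) from a fixed law, with $R_t$ bounded. Bounded differences then give $\mathrm{var}(x_t)+\mathrm{var}(y_t)=O(1/n)$, so (C3) holds with probability arbitrarily close to one. Below we write $\omega_t=1+n\delta_t^2$, so that $\sum_t\omega_t\le CT$.

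The first lemma accounts for the exponent 8 in $\mathcal I(\kappa)$. Its proof adapts the tree-counting argument for permutation-invariant matrices in Male (2020).

**Lemma 1.** *Let $j\le3$. Let $H_1,\dots,H_j$ be exchangeable and bounded with zero diagonals, and let $M_1,\dots,M_{j-1}$ be nonrandom and bounded. Then*
$$E(H_1M_1H_2\cdots M_{j-1}H_j)-E\tau(H_1\cdots H_j)\prod_{l<j}\tau(M_l)\,I_n$$
*is flat. Hence, for any further nonrandom bounded $M_j$,*
$$E\,\mathrm{tr}(H_1M_1\cdots H_jM_j)=nE\tau(H_1\cdots H_j)\prod_{l\le j}\tau(M_l)+O(1).$$

**Proof.** To obtain the $(i,k)$ entry, let $M_j$ have a single entry 1, in position $(k,i)$. Expand the trace as
$$\sum E\Big\{\prod_lH_l(p_l,q_l)\Big\}\prod_lM_l(q_l,p_{l+1}),\qquad p_{j+1}=p_1,\quad p_l\ne q_l.$$
Group the terms by their pattern of equal indices. Suppose that a pattern has $v$ distinct indices. Let $c_H$ and $c_M$ be the numbers of components of the two graphs on these indices with edges $\{p_l,q_l\}$ and $\{q_l,p_{l+1}\}$, respectively.

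By exchangeability, the expectation is an average over all injective choices of the $v$ indices. Summing along a spanning forest shows that it is $O(n^{c_H-v})$. Likewise, the sum of $\prod_l|M_l|$ is $O(n^{c_M-1})$, because $M_j$ fixes one component. The pattern therefore contributes $O(n^{c_H+c_M-v-1})$.

Form a bipartite multigraph whose nodes are the $c_H+c_M$ components. Each index is an edge, joining the two components that contain it. This graph is connected, so the contribution is $O(1/n)$ unless the graph is a tree.

In a tree, a closed walk that uses every edge visits each node at least as often as its degree. The walk along the edges $p_1,q_1,\dots,p_j,q_j$ makes $j\le3$ visits to $H$-nodes, and every $H$-node has degree at least two. Hence there is only one $H$-node, and every $M$-component is a single index. It follows that $q_l=p_{l+1}$ for all $l$, that $j\ge2$, that $i=k$, and that $p_1,\dots,p_j$ are distinct. This pattern contributes
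$$\frac{E\,\mathrm{tr}(H_1\cdots H_j)}{n(n-1)\cdots(n-j+1)}\Big\{\prod_{l<j}\mathrm{tr}(M_l)+O(n^{j-2})\Big\},$$
which is the stated diagonal entry up to $O(1/n)$. For $j=1$ that entry is zero. ∎

**Lemma 2.** *If $K$ is exchangeable and bounded with zero diagonal, and $M$ is nonrandom and bounded, then $E\exp\{s|\mathrm{tr}(KM)|\}\le C_s$ for every $s>0$.*

**Proof.** We may condition on $K$ and relabel it by an independent uniform permutation $\pi$. With absolute values taken entrywise, the trace is at most $\sum_{j<i}|K|^s_{\pi(i)\pi(j)}|M|^s_{ij}$ in modulus.

Restrict this sum to pairs in a set of at most $3n/4$ indices, and reveal their images in increasing order. The terms with a given $i$ add up to a number in $[0,C]$. Its conditional mean is at most $C/n$, since $\pi(i)$ is uniform on at least $n/4$ values. The restricted sum therefore has exponential moment of order $3s$ at most $(1+C_s/n)^n$. After the indices are split into three nearly equal parts, three such sets cover all pairs, and Hölder's inequality completes the proof. ∎

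**Lemma 3.** *Suppose that the $e_t$ in (3.2) are independent $N(0,I_n+A_t)$ with $\|A_t\|\le C$. For $l=2,3$, the mean of $Z_l$ is $\mu_l=(Nv_l)^{-1/2}\sum_{\mathcal T}q_l$, where, with $t$ ranging over $\mathcal T$,*
$$q_2=\Big\|\sum_tA_t\Big\|_F^2+\sum_t\big\{\mathrm{tr}^2(A_t)+\|A_t\|_F^2\big\},\qquad q_3=\sum_i\Big\{\Big(\sum_tA_{t,ii}\Big)^2+2\sum_tA_{t,ii}^2\Big\}.$$
*Moreover, $\mathrm{var}(Z_l)\le C(1+\mu_l)$.*

**Proof.** Stack the residuals of one spell. Let $A$ be block diagonal with blocks $A_t$, and put $\Sigma=I+A$. For symmetric $K$, write $\mathcal D_K=\frac12\sum_{u,v}K_{uv}\partial_u\partial_v$. If $p$ is a homogeneous polynomial of degree $k$, then $\exp(-\mathcal D_\Sigma)p$ is its Wick version under $N(0,\Sigma)$. Wick versions of different degrees are orthogonal, and each has variance at most $\|\Sigma\|^k$ times its value for $\Sigma=I$ (Janson, 1997, Chapter 3).

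With $p_2=\mathrm{tr}(Q^2)$ and $p_3=\sum_iQ_{ii}^2$, direct differentiation gives
$$X_l=\exp(-\mathcal D_I)p_l=\exp(-\mathcal D_\Sigma)\big(p_l+\mathcal D_Ap_l+\tfrac12\mathcal D_A^2p_l\big).$$
The constant term is $q_l$, by the Gaussian fourth moment formula. The quartic term has variance at most $Cv_l$. The matrix of the quadratic form $\mathcal D_Ap_l$ is block diagonal, because $p_l$ is even in each $e_t$, and it equals the gradient of $q_l$ at $A$.

Now $0\le q_l\le k_l\|A\|_F^2$, with $k_2=n+m+1$ and $k_3=m+2$. The squared norm of the gradient is therefore at most $4k_lq_l$, and $\mathrm{var}(X_l)\le C(v_l+k_lq_l)$. Sum over the spells and use $k_l^2\le v_l$. ∎

**Lemma 4.** *Let $L$ be the likelihood ratio of $\mathbb P_n$ to $\mathbb Q_n$. Suppose that $Z\to_dN(0,1)$ under $\mathbb Q_n$, that $Z\to_dN(h,1)$ under $\mathbb P_n$, and that $\limsup E_{\mathbb Q_n}L^2\le e^{h^2}$. Then $\log L=hZ-h^2/2+o_p(1)$ under $\mathbb Q_n$.*

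**Proof.** Let $V\sim N(0,1)$. For bounded continuous $f$,
$$\limsup E_{\mathbb Q_n}\{L-f(Z)\}^2\le e^{h^2}-2Ef(V+h)+Ef^2(V)=E\{e^{hV-h^2/2}-f(V)\}^2.$$
Take $f(v)=\min(e^{hv-h^2/2},K)$, let $K\to\infty$, and use the tightness of $Z$. ∎

### Appendix B: Proofs of Theorems 1 and 2

We use the second moment method (Ingster and Suslina, 2003) in three steps. Step I expands the residual covariance. Steps II and III bound the mean and the fluctuation of the resulting log-determinant. Throughout, $|\kappa|\le\kappa_0$ for a sufficiently small constant $\kappa_0$.

**Step I.** Put $G_t=HR_t$. By (2.1) and (2.3), given $H^{(t)}=H$, we have $e_t(\theta_\kappa)\sim N(0,I_n+A_t)$ under $\mathbb P_{\theta_0,\kappa}$, where
$$A_t=J\Big\{\frac{(I_n-\beta R_t)(I_n-\kappa G_t)^{-1}(I_n-\kappa G_t^\top)^{-1}(I_n-\beta R_t^\top)}{1+w}-I_n\Big\}J=\sum_{j\ge1}\kappa^jA_{tj}.$$
Here $\|A_{tj}\|_b\le C^j$, and $A_{tj}$ is a $C^j$-Lipschitz function of $H$ in the norm $|\cdot|_1$. The constant $w_4$ enters $A_{t4}$ as $-w_4J$, and we choose it so that $\sum_tE\,\mathrm{tr}(A_{t4})=0$. With remainders measured in $\|\cdot\|_b$,
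$$\begin{aligned}
A_{t1}&=J\{G_t+R_t/(n-1)\}^sJ,\\
A_{t2}&=J\{(G_t^2-b\bar xR_t)^s+G_tG_t^\top-a\bar yI_n\}J+O(1/n),\\
A_{t3}&=J\{G_t^3-\tilde b\bar x^2R_t+G_t^2G_t^\top-\tilde a\bar x\bar yI_n-b\bar xR_tG_t^s-a\bar yG_t\}^sJ+O(1/n).
\end{aligned}$$
Since $EH=(\mathbf 1\mathbf 1^\top-I_n)/(n-1)$, we have
$$EA_{t1}=\iota\,(\mathbf 1\mathbf 1^\top R_t)^s/(n-1).\tag{A.1}$$
By Lemma 1, up to flat matrices, the means of $G_t$, $G_t^2$, $G_tG_t^\top$, $G_t^3$ and $G_t^2G_t^\top$ are $0$, $bx_tR_t$, $ay_tI_n$, $\tilde bx_t^2R_t$ and $\tilde ax_ty_tI_n$. Thus each of $EA_{t2}$ and $EA_{t3}$ is a flat matrix plus $\delta_t$ times a bounded matrix. Consequently,
$$\|EA_{t2}\|_F^2+\|EA_{t3}\|_F^2\le C\omega_t,\qquad \|EA_t-\kappa EA_{t1}\|_F^2\le C(\kappa^4\omega_t+n\kappa^8).\tag{A.2}$$

**Step II.** The residuals $e_t(\theta_\kappa)$ are a one-to-one function of the data and the ancillary variables $(I_n-J)\xi_t$. They are standard normal under $\mathbb P_{\theta_\kappa,0}$. Let $H'$ be an independent copy of $H$, and use primes for the corresponding matrices. A Gaussian integral shows that the likelihood ratio of spell $\mathcal T$ has null second moment $Ee^F$, where
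$$F=-\frac12\sum_{t\in\mathcal T}\log\det(I_n-A_tA_t')=\sum_{t\in\mathcal T}\sum_{q\ge1}\frac{\mathrm{tr}\{(A_tA_t')^q\}}{2q}.\tag{A.3}$$

For each $t$, the term $q=1$ has mean $\|EA_t\|_F^2/2$. Expand the terms with $q\ge2$ in powers of $\kappa$. Those of order at least 8 add up to $O(n\kappa^8)$. We claim that each of the finitely many others satisfies
$$E\,\mathrm{tr}(A_{tj_1}A'_{tk_1}\cdots A_{tj_q}A'_{tk_q})=O(\omega_t),\qquad q\ge2,\quad\sum_l(j_l+k_l)\le7.\tag{A.4}$$

By symmetry we may assume that $\sum_lj_l\le3$. Up to order, $(j_l)$ is then $(1,1)$, $(1,2)$ or $(1,1,1)$. Condition on $H'$ and insert the formulas of Step I. The parts that are $O(1/n)$ contribute $O(1)$. The nonrandom part of $A_{t2}$ leaves a single factor $H$ or $H^\top$, so it contributes $O(1)$ by Lemma 1.

In every other term, each $A_{tj_l}$ supplies at least one factor $H$ or $H^\top$, and there are at most three such factors in total. Lemma 1 bounds the conditional mean in modulus by
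$$C+Cn\prod_{l=1}^q|\tau(M_lA'_{tk_l})|,$$
with nonrandom bounded matrices $M_l$. If some $k_l=1$, then $E|\tau(M_lA'_{t1})|\le C/n$ by Lemma 2, and the other factors are bounded. Otherwise, $\sum_lk_l\le5$ forces $q=2$ and $k_1,k_2\in\{2,3\}$. In that case (C2) and (A.2) give $E\tau^2(M_lA'_{tk_l})\le C\omega_t/n$, and the Cauchy–Schwarz inequality applies. This proves (A.4), and hence
$$EF=\frac12\sum_{t\in\mathcal T}\|EA_t\|_F^2+O\Big(\kappa^4\sum_{t\in\mathcal T}\omega_t+nm\kappa^8\Big).\tag{A.5}$$

**Step III.** The terms of orders 2 and 3 in (A.3) add up to
$$m\kappa^2\{\mathrm{tr}(HM')+\mathrm{tr}(H'M)+O(1)\},$$
where $M$ and $M'$ are bounded and depend only on $H$ and $H'$, respectively. By Lemma 2, the expression in braces has bounded exponential moments of every order. The rest of $F$ is $Cm\kappa^4$-Lipschitz in each of $H$ and $H'$. Two applications of (C2) show that, after centering, it is sub-Gaussian with variance proxy $Cnm^2\kappa^8$.

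Put $\eta=m\kappa^2+n^{1/2}m\kappa^4$. We have shown that $E\exp(s|F-EF|/\eta)\le C_s$ for every $s>0$. If $\kappa=O(r_n)$, then $N\eta^2\le2\mathcal I(\kappa)=O(1)$, and Taylor's formula yields
$$\log Ee^F\le EF+\tfrac12\mathrm{var}(F)+O(\eta^3),\qquad \mathrm{var}(F)=O(\eta^2).\tag{A.6}$$
The spells are independent. Summing (A.5) and (A.6) over them gives
$$\log E_{\theta_\kappa,0}L_n^2\le\frac12\sum_{t=1}^T\|EA_t\|_F^2+O(Tm\kappa^4+nTm\kappa^8).\tag{A.7}$$
By (A.1) and (A.2), the right side is $O\{\mathcal I(\kappa)\}$. When $\kappa=o(r_n)$, the total variation distance therefore vanishes. Since $\theta_\kappa\to\theta_0$, Theorem 1 follows.

For Theorem 2, the bounded second moment makes $\mathbb P_{\theta_0,\kappa}$ contiguous to $\mathbb P_{\theta_\kappa,0}$. Thus $\tilde\lambda-\lambda_\kappa=O_p\{(nT)^{-1/2}\}$ under both laws. If $n|\kappa|\to\infty$, then $\beta=\kappa^2\{b\bar x+o(1)\}$ with $b\bar x\ge c$, which gives the second assertion. ∎

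### Appendix C: Proof of Theorem 3

Step I bounds the error of $\hat\theta$, and Step II treats $Z_1$. Steps III and IV complete parts (i) and (ii), respectively. Let $\mathcal H$ denote the collection of all $H^{(t)}$.

**Step I.** We show that, under $\mathbb P_{\theta_0,\kappa}$,
$$\|\hat\theta-\theta_\kappa\|\le C\kappa^4+O_p\{(nT)^{-1/2}+|\kappa|n^{-1/2}\}.\tag{A.8}$$
On the range of $J$, the null precision matrices $\Omega_t(\theta)$ are bounded above, and $\Omega_t(\theta_\kappa)$ is bounded below. We have $u-1-\log u\ge c(u-1)^2$ for $0<u\le C$. By (C4), the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{\theta_\kappa,0}\|\mathbb P_{\theta,0})$ is therefore at least $cnT\|\theta-\theta_\kappa\|^2$.

Next, $\Omega_t(\theta)$ is a linear combination of the $W_k^{(t)\top}JW_l^{(t)}$ with smooth coefficients, and $JY_t=\sigma_\kappa J\Delta_t^{-1}(\lambda_\kappa)Je_t$ with $e_t=e_t(\theta_\kappa)$. The null log-likelihood $\ell$ thus satisfies
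$$0\le\ell(\hat\theta)-\ell(\theta_\kappa)\le-cnT\|\hat\theta-\theta_\kappa\|^2+C\|\hat\theta-\theta_\kappa\|\max\Big|\sum_t\{e_t^\top M_te_t-\mathrm{tr}(M_t)\}\Big|,$$
where the maximum is over $(d+1)^2$ sequences of nonrandom bounded matrices $M_t$.

Given $\mathcal H$, each sum has variance $O(nT)$ and mean $\sum_t\mathrm{tr}(M_tA_t)$. By (A.1) and (A.2), $|E\,\mathrm{tr}(M_tA_t)|\le C\{n\kappa^4+|\kappa|(n\omega_t)^{1/2}\}$. By (C2), the variance of this trace is $O(n\kappa^2)$. This proves (A.8). The same argument with $A_t=0$ gives $\hat\theta-\theta_n=O_p\{(nT)^{-1/2}\}$ under $\mathbb P_{\theta_n,0}$.

**Step II.** Let $T\to\infty$, and let $X_1(\theta)$ be the sum in $Z_1(\theta)$. It is a linear combination, with smooth coefficients, of $T$ and the sums $\sum_tn^{-1}(\mathbf 1^\top W_k^{(t)}Y_t)(\mathbf 1^\top Y_t)$ for $0\le k\le d$. Given $\mathcal H$, the summands are independent with bounded second moments. Hence, with probability tending to one,
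$$|X_1(\hat\theta)-X_1(\theta_\kappa)|\le CT\|\hat\theta-\theta_\kappa\|.\tag{A.9}$$
The same holds under the null with $\theta_n$ in place of $\theta_\kappa$. Near $\lambda_0$, the function $v_1/T$ is Lipschitz and bounded away from zero and infinity. Thus $\hat Z_1=Z_1(\theta_n)+o_p(1)$ under the null.

We can write $X_1(\theta)=\sum_t\{e_t^\top M_te_t-\mathrm{tr}(M_t)\}$ with the flat matrices $M_t=\mathbf 1\mathbf 1^\top\Delta_t^{-1}(\lambda)/n$, and $v_1=\sum_t\mathrm{tr}(M_tM_t^s)$ is its null variance. At $\theta_\kappa$, we have $\mathrm{tr}(M_tA_t)=\kappa\,\mathrm{tr}(M_tA_{t1})+O(\kappa^2)$. The last trace is $(C/n)$-Lipschitz, so its variance is $O(1/n)$. By (A.1), under $\mathbb P_{\theta_0,\kappa}$,
$$\begin{aligned}E\{X_1(\theta_\kappa)\mid\mathcal H\}&=\kappa v_1(\lambda_0)\{1+O(\kappa)+o_p(1)\},\\ \mathrm{var}\{X_1(\theta_\kappa)\mid\mathcal H\}&=v_1(\lambda_0)\{1+O(\kappa)\}.\end{aligned}\tag{A.10}$$
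For small $\kappa_0$, (A.8)–(A.10) show that $|\hat Z_1|\to_p\infty$ whenever $T\kappa^2\to\infty$.

For iid errors with a finite eighth moment, Step I and (A.9) are unchanged under the null. The variance of each summand changes by $O(\sum_iM_{t,ii}^2)=O(1/n)$. Its fourth moment stays bounded, because $e_t^\top M_te_t$ is a product of two linear forms with bounded variances. Lyapunov's theorem then gives the non-Gaussian limit mentioned after Theorem 4.

**Step III.** Use the coordinates $\vartheta=\sigma^{-1}(1,\lambda^\top)^\top$, which are bi-Lipschitz on $\Theta$. The residuals are affine in $\vartheta$, so $Z_2$ and $Z_3$ are polynomials of degree at most four. By the equivalence of norms in finite dimension, a ball of radius $\rho$ contains a nonrandom grid of bounded size on which every such polynomial $f$ satisfies
$$\sup_{\rm ball}\big(|f|+\rho\|\nabla f\|\big)\le C\max_{\rm grid}|f|.\tag{A.11}$$

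Under $\mathbb P_{\theta_n,0}$, put $\varepsilon_l=k_l(Nv_l)^{-1/2}$, with $k_l$ as in the proof of Lemma 3. Then $\varepsilon_3\to0$, and $\varepsilon_2\le C\{(Tm)^{-1/2}+n^{-1}\}\to0$ if $T\to\infty$. Take the ball around $\theta_n$ of radius $\rho=(nT\varepsilon_l)^{-1/2}$, which tends to zero. On this ball the residual covariances differ from $I_n$ by $O(\rho)$ in norm, so $\mu_l\le C\varepsilon_lnT\rho^2=C$. Lemma 3 gives $Z_l=O_p(1)$ on the grid. By (A.11) and Step I, $\hat Z_l-Z_l(\theta_n)=O_p(\varepsilon_l^{1/2})$.

At $\theta_n$, the spells contribute independent centered terms with variances $O(1/N)$. For Gaussian polynomials of bounded degree, all $L^p$ norms are equivalent (Janson, 1997, Chapter 5), so Lyapunov's theorem applies when $N\to\infty$. The statistic $Z_1$ is a Wick polynomial of degree two and is uncorrelated with $Z_2$ and $Z_3$. Every Hermite monomial in $X_2-X_3$ involves two actors, while every one in $X_3$ involves a single actor. Hence the correlation of $Z_2$ and $Z_3$ is $(v_3/v_2)^{1/2}\to0$. This proves (i).

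**Step IV.** Suppose that $\mathcal I(\kappa)\to\infty$. Step II covers Model I with $T\kappa^2\to\infty$. After passing to a subsequence, two cases remain:

- (a) Model II holds, $n\kappa^4=O(1)$ and $Tm\kappa^4\to\infty$;
- (b) $n\kappa^4\to\infty$ and $nTm\kappa^8\to\infty$.

Only (b) can occur when $T$ is bounded. Consider the ball around $\theta_\kappa$ of radius
$$\rho=C\kappa^4+K\{(nT)^{-1/2}+|\kappa|n^{-1/2}\}.$$
By (A.8), it contains $\hat\theta$ with probability arbitrarily close to one when $K$ is large. On the ball, the conditional covariance of $e_t(\theta)$ is $I_n+A_t(\theta)$ with $\|A_t(\theta)-A_t\|\le C\rho$. Let $\mu_l(\theta)=E\{Z_l(\theta)\mid\mathcal H\}$.

It suffices to find $s_n\to\infty$ such that, on the ball,
$$\sup\mu_l=O_p(s_n)\qquad\text{and}\qquad \mathbb P(\inf\mu_l\ge cs_n)\to1.\tag{A.12}$$
Indeed, Lemma 3 and (A.11), applied to $Z_l-\mu_l$, then give $\inf Z_l\ge cs_n-O_p(s_n^{1/2})$.

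In case (a), take $l=2$ and $s_n=(Tm)^{1/2}\kappa^2$. Here $\kappa\to0$ and $T\kappa^2\to\infty$, so $\rho=O(|\kappa|n^{-1/2})$. The trace bounds of Step I give $\sup\sum_t\mathrm{tr}^2\{A_t(\theta)\}=O_p(nT\kappa^2)$. Together with $\|A_t(\theta)\|\le C|\kappa|$, this gives $\sup\sum_{\mathcal T}q_2=O_p(nTm\kappa^2)$.

By Lemma 1 and (C2), $\mathrm{tr}(H^\top A_{t1})$ has mean $n(a+b)x_t+O(1)$ and variance $O(n)$. With probability tending to one, we therefore have
$$\Big|\sum_t\mathrm{tr}\{H^{(t)\top}A_t(\theta)\}\Big|\ge cnT|\kappa|$$
throughout the ball. Since $\|H\|_F^2\le n$, the Cauchy–Schwarz inequality gives $\sum_{\mathcal T}q_2\ge c(nT\kappa)^2/(nN)=cnTm\kappa^2$. As $Nv_2\asymp n^2Tm$, (A.12) follows.

In case (b), take $l=3$ and $s_n=(nTm)^{1/2}\kappa^4$. Now $\rho\le C\kappa^4+o(\kappa^2)$, and
$$A_{t,ii}(\theta)=\kappa A_{t1,ii}+\kappa^2A_{t2,ii}+O(|\kappa|^3+\rho).$$
Because $H$ is nonnegative and $EH$ is flat, $E|A_{t1,ii}|\le C/n$. Thus $\sup\sum_{\mathcal T}q_3=O_p(nTm\kappa^4)$.

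For the lower bound, put $u_i=\bar y(a_i-a)+2\bar x^2(b_i-b)$ and $D=\mathrm{diag}(u_i)$. Apply Lemma 1 with first factor $DH$, and use the facts that $ED=0$ and that $I_n-J$ is flat. We obtain
$$E\,\mathrm{tr}(DA_{t2})=nE\{u_1(y_ta_1+2x_t^2b_1)\}+O(1)=nEu_1^2+O(1+n\delta_t).$$
This trace has variance $O(n)$ by (C2), and $Eu_1^2\ge c$ by (C5). For small $\kappa_0$, with probability tending to one, $\sum_t\mathrm{tr}\{D^{(t)}A_t(\theta)\}\ge cnT\kappa^2$ throughout the ball, where $D^{(t)}$ is built from $H^{(t)}$. The Cauchy–Schwarz inequality gives $\sum_{\mathcal T}q_3\ge cnTm\kappa^4$. As $Nv_3\asymp nTm$, (A.12) follows again. ∎

### Appendix D: Proof of Theorem 4

Here $\kappa\asymp T^{-1/2}$, so $Tm\kappa^4+nTm\kappa^8\to0$. By (A.1) and (A.2),
$$\frac12\sum_t\|EA_t\|_F^2=\kappa^2v_1(\lambda_0)+o(1)\to h^2.$$
Thus (A.7) gives $\limsup E_{\theta_\kappa,0}L_n^2\le e^{h^2}$. By (A.10) and Lyapunov's theorem applied conditionally on $\mathcal H$, $Z_1(\theta_\kappa)\to_dN(h,1)$ under $\mathbb P_{\theta_0,\kappa}$. Lemma 4 and Theorem 3(i) yield the expansion of $\log L_n$.

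The envelope and its attainment follow from the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15). The null laws do not involve $m$, so Theorem 3(i) also applies with spells of length one. It shows that the statistic $\hat Z_2$ in (3.3) is asymptotically independent of $\hat Z_1$ under $\mathbb P_{\theta_\kappa,0}$. By the third lemma, it remains asymptotically $N(0,1)$ under $\mathbb P_{\theta_0,\kappa}$. ∎

### Appendix E: Proof of Theorem 5

Steps I and II evaluate $EF$ and $\mathrm{var}(F)$ in (A.6), and Step III applies Lemma 4. By (C5), $\mathcal I(\kappa)=O(1)$. Since $R_t=I_n$, we drop the index $t$ and write $A=\sum_j\kappa^jA_j$. These matrices are now exchangeable. Put $S=H^s$ and $u_i=a_i+2b_i-a-2b$. Then $A_1-S$ is flat, $A_{2,ii}=u_i+O(1/n)$, and $Eu_1^2=\zeta$. Step I of Appendix B, the choice of $w_4$ and (C2) give
$$E\,\mathrm{tr}(A_j)=O(1),\qquad \mathrm{var}\{\mathrm{tr}(A_j)\}=O(n),\qquad j\le4.\tag{A.13}$$

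**Step I.** In Model II, exchangeability makes $EA$ a multiple of $J$. By (A.1) and (A.13), $\|EA\|_F^2=O(\kappa^4/n+n\kappa^{10})$. In Model I, the matrix $E(A-\kappa A_1)$ has off-diagonal entries $O(\kappa^2/n)$ and diagonal entries $O(\kappa^2/n+|\kappa|^5)$, and $T\kappa^4\to0$. In both models, therefore, $T\|EA\|_F^2/2\to h_1^2$.

Now consider the terms with $q\ge2$ in (A.3). By (A.4), those of orders 5 to 7 have mean $O(|\kappa|^5)$ per period. Those of order at least 9 add up to $O(n|\kappa|^9)$. Both amounts are $o(1/T)$.

The term of order 4 is $\kappa^4\mathrm{tr}\{(A_1A_1')^2\}/4$. In Model I its mean is $o(1/T)$ by (A.4), and $h_2=0$ because $Tm\kappa^4=O(1/N)$. In Model II, put $\Gamma_{ij,kl}=E(A_{1,ij}A_{1,kl})$. If $\{i,j\}=\{k,l\}$ and $i\ne j$, this equals $2(a+b)/n+O(n^{-2})$. Otherwise it is $O(n^{-2})$. For four distinct indices it is $O(n^{-3})$, because the rows of $A_1$ sum to zero. Hence
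$$E\,\mathrm{tr}\{(A_1A_1')^2\}=\sum_{i,j,k,l}\Gamma_{ij,kl}\Gamma_{jk,li}=4(a+b)^2+O(1/n),$$
where the main term comes from $i=k\ne j=l$.

For a term of order 8, expand the trace by patterns as in Lemma 1. The unprimed and primed factors define the two graphs, and diagonal entries are now allowed. A pattern contributes $O(1)$ unless its graph of components is a tree, in which case it contributes $O(n)$.

A tree has at least two leaves, and a leaf carries only diagonal entries at a single index. If one of these entries has order 1, it is $O(1/n)$, and the contribution drops to $O(1)$. If a leaf carries a single entry of order $j\le4$, summing over its index produces the corresponding trace up to $O(1)$. By (A.13), the contribution then drops to $O(n^{1/2})$.

Every other leaf has total order at least 4, with equality only if it carries two entries of order 2. Two such leaves use up the total order 8. The only surviving pattern is therefore the one in $\mathrm{tr}\{(A_2A_2')^2\}$ with all indices equal, and it contributes $n\zeta^2+O(1)$. Altogether,
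$$N\,EF=h_1^2+T(a+b)^2\kappa^4+nT\zeta^2\kappa^8/4+o(1).\tag{A.14}$$

**Step II.** Put $V_1=\mathrm{tr}(SS')$ and $V_2=\sum_iu_iu_i'$. The terms of $F/m$ behave as follows.

- The difference $\mathrm{tr}(A_1A_1')-V_1$ is $(C/n)$-Lipschitz, so its variance is $O(1/n)$.
- By Lemma 2, $\mathrm{tr}(A_1A_j')$ and $\mathrm{tr}(A_jA_1')$ are bounded in $L^2$ for $j=2,3$. So is $\mathrm{tr}(A_2A_2')-V_2$, by Lemma 2 applied to the off-diagonal part of $A_2$.
- We have $\mathrm{tr}\{(A_1A_1')^2\}=\mathrm{tr}\{(SS')^2\}+O(1)$. The last trace is nonnegative and has mean $O(1)$ by Lemma 1. Its $L^4$ norm is $O(n^{1/2})$ by (C2), so its $L^2$ norm is $O(n^{1/3})$ by interpolation.
- The terms of order at least 5 together have variance $O(n\kappa^{10})$, by (C2).

Hence $F/m$ differs from $(\kappa^2V_1+\kappa^4V_2)/2$ by a variable whose variance is $o(\kappa^4+n\kappa^8)$.

Since $\sum_{i,j}S_{ij}=2n$, we have $EV_1\to4$. In $EV_1^2=\sum(ES_{ij}S_{kl})^2$, equal pairs contribute $8(a+b)^2+o(1)$, pairs sharing one index contribute $O(1/n)$, and disjoint pairs contribute $16+o(1)$. Thus $\mathrm{var}(V_1)=8(a+b)^2+o(1)$.

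Next, $EV_2=0$. The bound $\mathrm{var}(\sum_iu_i)=O(n)$ gives $E(u_1u_2)=O(1/n)$, so $EV_2^2=n\zeta^2+O(1)$. Finally, $E(S_{12}u_1)=O(1/n)$, and the identity $\sum_{i,j,k}E(S_{ij}u_k)=0$ gives $E(S_{12}u_3)=O(n^{-2})$. Hence $E(V_1V_2)=\sum(ES_{ij}u_k)^2=O(1)$. It follows that
$$N\,\mathrm{var}(F)/2=Tm(a+b)^2\kappa^4+nTm\zeta^2\kappa^8/8+o(1).\tag{A.15}$$
Since $N\eta^3\to0$, (A.6), (A.14) and (A.15) give $\limsup E_{\theta_\kappa,0}L_n^2\le e^{h^2}$.

**Step III.** We first compute the means of the statistics under $\mathbb P_{\theta_0,\kappa}$. In Model I, (A.1) gives $EZ_1(\theta_\kappa)\to h_1$, as in (A.10). For the other two, Lemma 3 gives
$$Eq_2=m(m+1)E\|A\|_F^2+mE\,\mathrm{tr}^2(A),\qquad Eq_3=nm(m+2)E(A_{ii}^2).$$
Here $E\|A\|_F^2=n\kappa^2\{2(a+b)+o(1)\}$ and $A_{ii}=\kappa^2u_i+O(|\kappa|^3+|\kappa|/n)$. Also, $E\,\mathrm{tr}^2(A)=O(\kappa^2+n\kappa^4+n^2\kappa^{10})=o(n\kappa^2)$, because $n\kappa^8=O(1/T)$. Substitution gives $EZ_l(\theta_\kappa)\to h_l$ for $l=2,3$.

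Let $Z=\sum_lh_lZ_l(\theta_\kappa)/h$. It is $N^{-1/2}$ times a sum of iid variables, one for each spell. Under the null, these variables have variance $1+o(1)$ and bounded eighth moments. By (A.5) and (A.6), the $\chi^2$ divergence for one spell is $O(1/N)$. The Cauchy–Schwarz inequality then shows that, under the alternative, they still have variance $1+o(1)$ and bounded fourth moments. Lyapunov's theorem gives $Z\to_dN(h,1)$ under $\mathbb P_{\theta_0,\kappa}$. Lemma 4 and Theorem 3(i) yield the expansion, and the statements on power follow as in Appendix D. ∎
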